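# WHICH REGRET CAN BE CERTIFIED? OPTIMAL POLICY SELECTION FOR EVERY COVARIANCE UNDER LIMITED LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified policy selection (CPS) uses $n$ labeled queries to decide whether one of $K$ candidates should replace an incumbent. Its known regret bound treats the candidates as unrelated, charges separately for fitting a gate, and has no matching lower bound. We determine, up to absolute constants, all regret bounds that can be guaranteed from the variances of paired comparisons. There are three results. First, if a safe selector promises regret $r(c)$ against each candidate $c$, then $\sqrt n\,r$ must envelop the Gaussian vector with the candidates' covariance, and $nr$ must satisfy a Kraft inequality. This holds for every covariance and every $n\ge\ln(2K/\delta)$. Second, these two conditions suffice. Chained CPS passes confidence bounds between similar candidates and attains every such $r$. It is safe in finite samples, and its explicit bound never exceeds that of CPS. Third, the covariance can be learned from a pilot sample. For threshold gates, this removes the grid size from the leading term and makes the cost of fitting proportional to the gate's standard deviation. An iterated logarithm remains, and we show that it is necessary.

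## 1 INTRODUCTION

An operator of a test-time adaptive re-ranker can keep the deployed ranking, adapt on all queries, or adapt only where a gate fires. Anonymous (2026) makes this choice with CPS, which deploys a candidate only if a lower confidence bound on its improvement exceeds a margin $\epsilon$. Theorem 1 of that paper shows that CPS is safe with probability $1-\delta$. It also shows that, with probability $1-3\delta$, the regret against the best candidate $c$ is at most

$$\epsilon+2\sigma_c\sqrt{2\Lambda/n}+18\Lambda/(n-1),\qquad \Lambda=\ln(2K/\delta),\tag{1}$$

where $\sigma_c$ is the standard deviation of the paired improvement. Gates are fitted on one half of the sample and certified on the other. For $J$ route pairs and a threshold grid $\mathcal T$, fitting adds a term of order $\sqrt{\ln(J|\mathcal T|/\delta)/n}$. How much of this cost is forced by safety?

Threshold gates suggest that much of it is not. Refining a grid from 20 to 20,000 thresholds worsens the guarantee, although the new gates are near-copies of the old ones. A gate that changes 1% of the queries pays the same fitting cost as one that changes all of them. Weighted union bounds, simultaneous bands and localization each recover part of this loss. They leave open whether some other procedure recovers more.

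We answer this by describing the whole set of attainable bounds. The results are:

- **Two necessary conditions (Propositions 1–2).** The regret bound of any safe selector must dominate a Gaussian envelope and satisfy a Kraft inequality. The selector may randomize, split traffic and know the covariance.
- **Chained CPS is complete (Theorems 1–2).** It retains the safety and oracle inequality of CPS, and its regret bound is at most (1). With a suitable plan, it matches any attainable bound for all candidates at once. The loss is an absolute constant, with no logarithmic factor or additive remainder.
- **Unknown covariance (Theorem 3).** Choosing the plan from a pilot sample costs a constant factor and $O(\Lambda/n)$, the order of the last term in (1).
- **The cost of a gate (Corollary 3, Proposition 3).** With $F$ fixed actions and threshold families, the leading term is $\sigma_c\sqrt{(\ln(F/\delta)+\ln\ln(3/\sigma_c))/n}$ for every grid. This order cannot be improved.

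Chaining and empirical-Bernstein bounds are established tools. The main new result is the converse for an arbitrary covariance, and the exact match between it and a distribution-free procedure. We report no experiments.

## 2 PROBLEM SETUP

**Candidates and conditions.** Let $b$ be the incumbent, $\mathcal C$ a set of $K$ candidates fixed before labeling, and $\mathcal C_0=\mathcal C\cup\{b\}$. Every gate on a grid counts as a candidate, so there is no separate fitting step. A *condition* $P$ is a law for the utilities $(U_c)_{c\in\mathcal C_0}\in[0,1]^{\mathcal C_0}$ of one query. Put $D_c=U_c-U_b$. Write $\theta_c$ and $\sigma_c$ for its mean and standard deviation, and $\Sigma_P$ for the covariance matrix of $(D_c)_{c\in\mathcal C}$.

Let $L=\ln(1/\delta)$ and $\Lambda=\ln(2K/\delta)$. Outside Theorem 1 we assume $\delta\le1/10$ and $n\ge\Lambda$; for smaller $n$, (1) is vacuous. The letter $C$ denotes absolute constants.

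**Selectors.** A selector $\psi$ sees $n$ independent utility vectors and returns, possibly at random, a distribution on $\mathcal C_0$, that is, a traffic split. Its gain $\theta_\psi$ is the corresponding average of the $\theta_c$. It *deploys* if it puts positive weight on $\mathcal C$. It is *safe* if $\Pr(\theta_\psi<0)\le\delta$ under every condition. Our own procedures always return a single action.

**Paired comparisons.** For $c,c'\in\mathcal C_0$ and $\lambda\in[0,1]$,

$$D_c-\lambda D_{c'}=U_c-\big(\lambda U_{c'}+(1-\lambda)U_b\big)\in[-1,1]$$

compares $c$ with a rollout of $c'$ to a fraction $\lambda$ of the traffic.

Throughout, $\Sigma$ is a positive semidefinite matrix on $\mathcal C$ with diagonal at most one. It may be singular. Choose vectors $v_c$ with Gram matrix $\Sigma$, set $v_b=0$, and define

$$s_\Sigma(c,c',\lambda)=\|v_c-\lambda v_{c'}\|,\qquad X_c=\langle v_c,g\rangle,\qquad w_\Sigma(t)=\mathbb E\max_{c\in\mathcal C_0:\,\|v_c\|\le t}X_c,$$

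where $g$ is a standard Gaussian vector. We write $s_P$ and $w_P$ when $\Sigma=\Sigma_P$, so $s_P$ is the standard deviation of a paired comparison. A condition is *dominated by* $\Sigma$ if $s_P\le s_\Sigma$ at every argument.

**Regret profiles.** A *profile* is a function $r:\mathcal C\to(0,\infty)$, extended by $r(b)=0$. A selector *attains* $r$ for $\Sigma$ if both of the following hold.

- **(R)** Under every condition dominated by $\Sigma$, with probability at least $1-\delta$, $\theta_c-\theta_\psi\le r(c)$ for all $c\in\mathcal C_0$.
- **(Z)** Under every condition and for each $c\in\mathcal C_0$ with $\sigma_c=0$, $\Pr(\theta_c-\theta_\psi\le r(c))\ge1-\delta$.

For $c=b$, (Z) is safety. For other $c$, it says that noise in its rivals cannot void the guarantee against a noiseless candidate. The proof of (1) covers all candidates simultaneously, and its bound depends only on $\sigma_c$ and increases with it. Thus (1) with $\epsilon=0$ is a profile of this kind, at risk $3\delta$.

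We call $r$ an *envelope* for $\Sigma$ if

$$\Pr\big(|X_c|\le\sqrt n\,r(c)\text{ for all }c\in\mathcal C\big)\ge1-\delta.\tag{2}$$

## 3 WHAT MUST A SAFE SELECTOR PAY?

A selector returns one decision and need not estimate every $\theta_c$. One might therefore expect selection to be cheaper than a simultaneous confidence band. The first result shows that it is not. Appendix A contains all proofs.

**Proposition 1 (Envelope condition).** *If some selector satisfies (R) for $r$ and $\Sigma$, then $12100\,r$ is an envelope for $\Sigma$.*

The proof perturbs the candidates' means at random, following their covariance, and lowers each mean in proportion to $r(c)$. If the envelope condition fails, the perturbation can be large enough that some candidate must be deployed, yet too small for the sample to favor any candidate. No central limit theorem is used, which is why $n\ge\Lambda$ suffices.

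The second obstruction is rare harm that the sample may miss entirely.

**Proposition 2 (Kraft condition).** *Suppose some selector satisfies (Z) for $r$. Then the $N$-th smallest value of $r$ on $\mathcal C$ is at least $\ln(2N/\delta)/(8n)$. In particular, $\sum_{c\in\mathcal C}e^{-16nr(c)}\le\delta$.*

The next section shows that there is no third obstruction.

## 4 CHAINED POLICY SELECTION

CPS compares each candidate directly with the incumbent. But once $c'$ has a lower bound, a similar candidate $c$ can inherit it, paying only for the noise in $D_c-\lambda D_{c'}$. Algorithm 1 searches over chains of such steps.

**Plans.** A *plan* consists of a list $c_1,\dots,c_M$ containing every candidate at least once, and fractions $\lambda_{ij}\in[0,1]$ for $0\le i<j\le M$, with $c_0=b$. It is fixed independently of the calibration labels. The link from position $i$ to position $j$ receives the risk

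$$\alpha_{ij}=\frac{\delta}{2j^2(j+1)}+\frac{\delta}{2K}\,\mathbb 1[\,i=0\text{ and }j\text{ is the first position of }c_j\,],$$

and we put $\Lambda_{ij}=\ln(2/\alpha_{ij})$.

---

**Algorithm 1** Chained CPS

**Input:** a plan; $n$ labeled queries; risk $\delta$; margin $\epsilon\ge0$.

1. For $i<j$, compute the sample mean $\bar W_{ij}$ and unbiased sample variance $\hat s_{ij}^2$ of $W_{ij}=D_{c_j}-\lambda_{ij}D_{c_i}$.
2. Set $\hat e_{ij}=\hat s_{ij}\sqrt{2\Lambda_{ij}/n}+14\Lambda_{ij}/(3(n-1))$.
3. Set $\ell_0=0$. For $j=1,\dots,M$, set $\ell_j=\max_{i<j}\{\lambda_{ij}\ell_i+\bar W_{ij}-\hat e_{ij}\}$.
4. Let $\hat\jmath$ maximize $\ell_j$ over $j\ge1$. Return $c_{\hat\jmath}$ if $\ell_{\hat\jmath}>\epsilon$, and $b$ otherwise.

---

The regret bound is the cost of the cheapest chain. With $s_{ij}=s_P(c_j,c_i,\lambda_{ij})$, define $\rho_0=0$ and

$$\rho_j=\min_{i<j}\Big\{\lambda_{ij}\rho_i+s_{ij}\sqrt{\frac{2\Lambda_{ij}}n}+\frac{26\Lambda_{ij}}{3(n-1)}\Big\},\qquad B(c)=\min_{j:\,c_j=c}\rho_j+\sigma_c\sqrt{\frac{2L}n}+\frac{2L}{3n}.\tag{3}$$

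**Theorem 1 (Safety and regret of chained CPS).** *Let $n\ge2$ and $\delta\in(0,1)$. For every condition and plan, the returned action $\hat a$ satisfies the following.*

*(i) Safety. With probability at least $1-\delta$, either $\hat a=b$ or $\theta_{\hat a}>\epsilon$.*

*(ii) Oracle inequality. On the same event, $\theta_{c_j}-\theta_{\hat a}\le\epsilon+\theta_{c_j}-\ell_j$ for all $j\ge1$, and $\hat a=b$ if $b$ is optimal.*

*(iii) Rate. With probability at least $1-3\delta$, the conclusions of (i) and (ii) hold and $\theta_c-\theta_{\hat a}\le\epsilon+B(c)$ for all $c\in\mathcal C$.*

*(iv) Comparison with CPS. For all $c\in\mathcal C$, $B(c)\le2\sigma_c\sqrt{2\Lambda/n}+18\Lambda/(n-1)$.*

On a given candidate set, even a poor plan therefore loses nothing against (1). A good plan can follow any envelope.

**Lemma 1 (From envelopes to plans).** *Let $r$ be an envelope for $\Sigma$, let $N:\mathcal C\to\{1,\dots,K\}$ be a bijection, and put $H_c=\ln(N(c)/\delta)$. There is a plan with the following properties, at risk $\delta$ or $\delta/3$.*

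*(i) If $s_P\le A\,s_\Sigma+\eta$ at every argument, where $A,\eta\ge0$, then*
$$B(c)\le C\big(A\,r(c)+\eta\sqrt{H_c/n}+H_c/n\big)\quad\text{for all }c\in\mathcal C.$$

*(ii) Under every condition, $B(c)\le C\big(\sigma_c\sqrt{H_c/n}+H_c/n\big)$ for all $c\in\mathcal C$.*

Together with Section 3, this gives the main result.

**Theorem 2 (All attainable regret bounds).** *For every $\Sigma$ and every profile $r$, the following statements are equivalent, up to multiplying $r$ by an absolute constant.*

*(a) Some selector attains $r$ for $\Sigma$.*

*(b) The profile $r$ is an envelope for $\Sigma$, and $\sum_{c\in\mathcal C}e^{-nr(c)}\le\delta$.*

*(c) Chained CPS with margin $0$, risk $\delta/3$ and a suitable plan attains $r$ for $\Sigma$.*

*If a selector satisfies only (R), then (c) holds for the profile $C(r+\Lambda/n)$.*

The constants do not depend on $n$, $K$, $\delta$, $\Sigma$ or $r$. A profile may favor some candidates at the expense of others, and (b) identifies which such trades are possible. A constant profile is an ordinary bound on the regret against the best action.

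**Corollary 1 (Worst-case regret).** *For every $\Sigma$, the infimum of the attainable constant profiles is within absolute constant factors of*

$$\frac{w_\Sigma(1)+\sqrt L\,\max_c\|v_c\|}{\sqrt n}+\frac\Lambda n.$$

**Unknown covariance.** Safety never depends on $\Sigma$, but the plan in Theorem 2 does. A pilot sample can supply it.

**Theorem 3 (Learning the plan).** *For each $\Sigma$ let $r_\Sigma$ be an envelope, depending measurably on $\Sigma$. Let $\tilde\Sigma$ be half the sample covariance matrix of $n$ pilot queries, and put $\eta=24\sqrt{\Lambda/n}$. Run Algorithm 1 on $n$ further queries, using the plan of Lemma 1 for $\tilde\Sigma$ and $r_{\tilde\Sigma}$. Under every condition, Theorem 1(i) holds. With probability at least $1-\delta$ over the pilot,*

$$s_P\le3s_{\tilde\Sigma}+\eta,\qquad s_{\tilde\Sigma}\le2s_P+\eta,\qquad B(c)\le C\big(r_{\tilde\Sigma}(c)+\Lambda/n\big)\ \text{ for all }c\in\mathcal C.\tag{4}$$

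By Proposition 1, this covers any measurable family of bounds attained by selectors that are told $\Sigma$. One choice gives a procedure with no tuning and a bound in population quantities. Let $\varphi(t)=t\sqrt{L+\ln\ln(3/t)}$ for $t\in(0,1]$, and $\varphi(0)=0$.

**Corollary 2 (Local width).** *There is a selector using $2n$ labeled queries that satisfies Theorem 1(i) and, under every condition, has with probability at least $1-4\delta$*

$$\theta_c-\theta_{\hat a}\le\epsilon+C\Big(\frac{w_P(20\sigma_c)+\varphi(\sigma_c)}{\sqrt n}+\frac\Lambda n\Big)\quad\text{for all }c\in\mathcal C.$$

Candidates much noisier than $c$ do not enter its leading term, and near-copies enter only through their differences.

## 5 WHAT DOES FITTING A GATE COST?

A route pair $(s,a)$ and a gate $h(z)=\mathbb 1[\pm(z-t)>0]$ on a label-free signal $z$ define a candidate with utility $U_s+h(z)(U_a-U_s)$. Let $\mathcal C$ consist of $F_0$ fixed actions and all gates with $t\in\mathcal T$ for $J$ route pairs. Put $F=F_0+2J$.

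**Corollary 3 (Threshold gates).** *For every finite grid, the selector of Corollary 2 has, with probability at least $1-4\delta$,*

$$\theta_c-\theta_{\hat a}\le\epsilon+C\sigma_c\sqrt{\frac{\ln(F/\delta)+\ln\ln(3/\sigma_c)}n}+\frac{C\Lambda}n\quad\text{for all }c\in\mathcal C.$$

The grid now appears only in the $1/n$ term. If $s=b$ and the gate fires on a fraction $p$ of the queries, then $\sigma_c\le\sqrt p$, so narrow gates are cheap to fit. The fitting term of Anonymous (2026) does not shrink with $p$.

The hard conditions in Proposition 1 need not arise from gates, so we give a separate lower bound within the routing model.

**Proposition 3 (The iterated logarithm is needed).** *Let $z$ be uniform on $[0,1]$. Take $J$ route pairs with $s=b$ and the gates $\mathbb 1[z<2^{-l}]$, $l=1,\dots,m$. Put $H=\ln(mJ/(2\delta))$ and assume $n\ge2^{m+1}H$. For every safe selector, even one that observes $z$, there are a condition and a candidate $c$ with*

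$$\sigma_c^2\ge2^{-m-3},\qquad\theta_c\ge\sigma_c\sqrt{H/(2n)},$$

*under which the selector keeps $b$ with probability at least $1/5$.*

For this candidate, $\ln(J/\delta)+\ln\ln(3/\sigma_c)\le CH$. The lower bound therefore matches the leading term of Corollary 3.

## 6 RELATED WORK

CPS (Anonymous, 2026) builds on high-confidence policy improvement (Thomas et al., 2015), and its rate is that of sample variance penalization (Maurer & Pontil, 2009). Cho et al. (2024) and Chernozhukov et al. (2025) exploit correlation through simultaneous Gaussian bands, whose validity is asymptotic or holds up to an approximation error. A common critical value times $\sigma_c$ is one envelope in (2). Theorem 2 therefore recovers its order, up to $O(\Lambda/n)$, with exact safety. For one bounded mean, Gaffke's interval has sharp asymptotic constants (Ming et al., 2026); we do not obtain such constants.

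Our upper bounds use generic chaining (Talagrand, 2021). Pointwise chaining bounds appear in Audibert & Bousquet (2007) and Xu (2026). Placing a scalar estimator on each link is the idea of Bartl & Mendelson (2025), who assume approximate knowledge of the $L_2$ distances. Corollary 2 is of the same type as the localized rates of Xu & Zeevi (2020) and uses the same peeling device.

Foster et al. (2015) ask which comparator-dependent bounds are achievable in online learning. Pessimistic selection is known to be minimax or nearly minimax for independent arms (Xiao et al., 2021) and in terms of the Natarajan dimension (Jin et al., 2022). To our knowledge, earlier work does not characterize all profiles for each covariance. Our lower bounds use two classical devices, Gaussian priors and the second moment of a mixture likelihood ratio.

## 7 LIMITATIONS AND CONCLUSION

**Limitations.** The constants in Theorem 2 are large, and we claim no practical gain at a few dozen labels. The converse concerns bounds that hold against all candidates at once, for all bounded utilities with given upper bounds on the comparison variances. Bounds that use gaps between means, or the structure of a particular ranking metric, may be smaller. Theorem 3 loses an additive $O(\Lambda/n)$. Algorithm 1 takes $O(M^2n)$ time, but we do not analyze the time needed to find a plan. Queries are assumed i.i.d.

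**Conclusion.** The cost of certified selection is determined by a Gaussian envelope, which measures correlated noise, and a Kraft inequality, which measures unseen harm. Chained CPS pays these two costs, up to a constant, and is safe under every condition.

## A PROOFS

We use the following published results.

**(T1) Empirical Bernstein** (Maurer & Pontil, 2009, Theorems 4 and 10, rescaled). Let $W\in[-1,1]$ have standard deviation $s$. Let $\bar W$ and $\hat s^2$ be the mean and unbiased variance of $n\ge2$ independent copies, and let $x>0$. Then
$$\Pr\Big(\bar W-\mathbb EW>\hat s\sqrt{2x/n}+\frac{14x}{3(n-1)}\Big)\le2e^{-x}.$$
Each of $\hat s-s$ and $s-\hat s$ exceeds $2\sqrt{2x/(n-1)}$ with probability at most $e^{-x}$.

**(T2) Standard inequalities** (Boucheron et al., 2013).

- *Bernstein.* In the setting of (T1), $\Pr(\mathbb EW-\bar W>s\sqrt{2x/n}+2x/(3n))\le e^{-x}$.
- *Gaussian concentration.* A maximum of centered jointly Gaussian variables with variances at most $t^2$ is $t^2$-sub-Gaussian about its mean.
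- *Maximal inequality.* The maximum of $k$ centered $t^2$-sub-Gaussian variables has mean at most $t\sqrt{2\ln k}$.
- *Sudakov–Fernique.* If every increment variance of one centered Gaussian vector is at most that of another, so is its expected maximum.

**(T3) S-inequality** (Latała & Oleszkiewicz, 1999). If a closed symmetric convex set and a symmetric strip have equal standard Gaussian measure, then after dilation by $t\ge1$ the set has measure at least that of the strip. The map $x\mapsto\ln\Pr(|g_1|>x)$ is concave on $[0,\infty)$ and vanishes at $0$. Hence every seminorm $\nu$ satisfies
$$\Pr(\nu(g)>tu)\le\Pr(\nu(g)>u)^t\qquad(u>0,\ t\ge1).$$

**(T4) Majorizing measure theorem** (Talagrand, 2021). Every finite Euclidean set $T$ has successively finer partitions $(\mathcal A_k)_{k\ge0}$ with $|\mathcal A_k|\le2^{2^k}$ such that
$$\sum_k2^{k/2}\operatorname{diam}A_k(u)\le C\,\mathbb E\max_{u'\in T}\langle u',g\rangle\quad\text{for all }u\in T,$$
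where $A_k(u)$ is the cell of $\mathcal A_k$ containing $u$.

If $r$ is an envelope and $u_c=v_c/(\sqrt n\,r(c))$, then

$$\mathbb E\max_{c\in\mathcal C}|\langle u_c,g\rangle|\le1+\int_1^\infty\delta^t\,dt\le2,\qquad\|u_c\|\sqrt L\le C.\tag{5}$$

The first bound follows from (T3). The second follows from $\Pr(\|u_c\|\,|g_1|>1)\le\delta\le1/10$ and the Gaussian lower tail bound.

### A.1 PROPOSITION 1

Assume $\Sigma\ne0$, since otherwise the claim is trivial. Put $a_c=\min\{r(c),1\}$ and

$$\nu(x)=\max_{c\in\mathcal C}\frac{|\langle v_c,x\rangle|}{a_c},\qquad\nu_+(x)=\max_{c\in\mathcal C}\frac{\langle v_c,x\rangle}{a_c},\qquad Y=\frac{\nu(g)}{\sqrt n}.$$

The law of $Y$ has no atoms, so some $t>0$ satisfies $\Pr(Y>t)=8\delta$. By (T3),

$$\Pr(Y>11t)\le(8\delta)^{11}\le8\delta\,(0.8)^{10}<\delta.\tag{6}$$

Since $a_c\le r(c)$, it suffices to prove $t\le1100$. Suppose instead that $t>1100$, and set $\tau=10/t$.

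*A family of conditions.* Let $e_c=v_c/\|v_c\|$, with $e_c=0$ if $v_c=0$, and let $\kappa=e^{-1/2}$. For a vector $\xi$, define $P_\xi$ by drawing $G\sim\mathcal N(\xi,I)$ and setting

$$U_b=\tfrac12,\qquad U_c=\tfrac12+\tfrac14\big(\|v_c\|\sin\langle e_c,G\rangle-\kappa a_c\big)\in[0,1].$$

The means are

$$\theta_c(\xi)=\tfrac\kappa4\big(\|v_c\|\sin\langle e_c,\xi\rangle-a_c\big).\tag{7}$$

Let $E$ be the set of $\xi$ with $|\langle e_c-e_{c'},\xi\rangle|\le\|e_c-e_{c'}\|$ for all $c,c'\in\mathcal C_0$.

*For $\xi\in E$, $P_\xi$ is dominated by $\Sigma$.* Fix $c,c',\lambda$, and put $p=\|v_c\|$, $q=\lambda\|v_{c'}\|$ and $d=\|e_c-e_{c'}\|$. We have
$$|p\sin x-q\sin y|\le|p-q|+\sqrt{pq}\,|x-y|,\qquad\mathbb E\langle e_c-e_{c'},G\rangle^2\le2d^2.$$
Therefore
$$4s_{P_\xi}(c,c',\lambda)\le|p-q|+\sqrt{2pq}\,d\le\sqrt3\sqrt{(p-q)^2+pq\,d^2}=\sqrt3\,\|v_c-\lambda v_{c'}\|.$$

*The prior.* Draw $\xi\sim\mathcal N(0,\tau^2I/n)$, and then generate the sample from independent $G_1,\dots,G_n\sim\mathcal N(\xi,I)$. Since $n\ge\Lambda$ and $\tau<1/110$,
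$$\Pr(\xi\notin E)\le K(K+1)e^{-n/(2\tau^2)}\le2K^2e^{-3\Lambda}<\delta/3.$$
Say that the selector *fails* if $\theta_c-\theta_\psi>r(c)$ for some $c\in\mathcal C_0$. By (R),

$$\Pr(\text{fail})<4\delta/3.\tag{8}$$

The posterior mean $\bar\xi=\mathbb E[\xi\mid G_1,\dots,G_n]$ is centered Gaussian with covariance $\tau^4I/((1+\tau^2)n)$. The residual $Z=\xi-\bar\xi$ is centered Gaussian, and is independent of the $G_i$ and of the selector's randomness.

*Keeping $b$ fails if $\xi\in E$ and $\nu_+(\xi)>10$.* Choose $c$ with $\langle v_c,\xi\rangle>10a_c$. On $E$ we have $0<\langle e_c,\xi\rangle\le1$, so $a_c<1/10$ and hence $a_c=r(c)$. Since $\sin x\ge0.84x$ on $[0,1]$, (7) gives
$$\theta_c\ge\tfrac\kappa4(8.4-1)\,r(c)>r(c).$$

*Deploying fails with conditional probability at least $1/2$ if $\nu(\bar\xi)<1$.* In this case every $c\in\mathcal C$ satisfies
$$\theta_c(\bar\xi+Z)+\theta_c(\bar\xi-Z)=\tfrac\kappa2\big(\|v_c\|\sin\langle e_c,\bar\xi\rangle\cos\langle e_c,Z\rangle-a_c\big)\le\tfrac\kappa2\big(|\langle v_c,\bar\xi\rangle|-a_c\big)<0.$$
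Condition on the $G_i$ and the selector's randomness, which fixes its split. If it deploys, its gain is negative at one or both of $\bar\xi\pm Z$. By the symmetry of $Z$, its gain is negative with probability at least $1/2$. That is a failure against $c=b$.

*Conclusion.* The two cases give
$$\Pr(\text{fail})\ge\tfrac12\Pr\big(\xi\in E,\ \nu_+(\xi)>10,\ \nu(\bar\xi)<1\big).$$
By symmetry, $\Pr(\nu_+(\xi)>10)\ge\frac12\Pr(\tau Y>10)=4\delta$. Since $\tau^{-2}=t^2/100>11t$, (6) gives $\Pr(\nu(\bar\xi)\ge1)\le\Pr(Y\ge\tau^{-2})<\delta$. Hence
$$\Pr(\text{fail})>\tfrac12(4\delta-\delta-\delta/3)=4\delta/3,$$
contradicting (8). □

### A.2 PROPOSITION 2

Let $S$ consist of $N$ candidates with the smallest values of $r$, and put $x=\max_Sr$. If $x\ge1/8$, the first claim follows from $n\ge\Lambda$. Otherwise fix $y\in(x,1/8]$.

Under $P_0$, let $U_b=1/2$, and let $D_c=-1/2$ for $c\in\mathcal C\setminus S$. For $c\in S$, independently, let $D_c=-1/2$ with probability $2y$ and $D_c=y$ otherwise. All candidates have negative mean. By (Z) at $b$, the selector deploys with probability at most $\delta$.

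For $c\in S$, obtain $P_c$ from $P_0$ by setting $D_c\equiv y$. Then $\sigma_c=0$ and $\theta_c>r(c)$. By (Z), the selector deploys with probability at least $1-\delta$.

Put $q=(1-2y)^n\ge e^{-3ny}$. Under $P_0^n$, the likelihood ratio of the mixture $N^{-1}\sum_{c\in S}P_c^n$ has the law of $\mathrm{Bin}(N,q)/(Nq)$. Its second moment is at most $1+1/(Nq)$. Cauchy–Schwarz gives
$$(1-\delta)^2\le\delta\big(1+1/(Nq)\big),$$
so $q\le\delta/(0.71N)$. Since $N/\delta\ge10$,
$$3ny\ge\ln(0.71N/\delta)\ge\tfrac12\ln(2N/\delta).$$
Letting $y\downarrow x$ proves the first claim. The second follows from $\sum_{N\ge1}(\delta/(2N))^2\le\delta$. □

### A.3 THEOREM 1

The risks satisfy $\sum_{i<j}\alpha_{ij}\le\sum_j\delta/(2j(j+1))+\delta/2\le\delta$.

*(i) and (ii).* By (T1), with probability at least $1-\delta$, $\bar W_{ij}-\hat e_{ij}\le\mathbb EW_{ij}$ for all $i<j$. Since $\theta_{c_j}=\lambda_{ij}\theta_{c_i}+\mathbb EW_{ij}$ and $\lambda_{ij}\ge0$, induction gives $\ell_j\le\theta_{c_j}$ for all $j$.

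If the algorithm deploys, then $\theta_{\hat a}\ge\ell_{\hat\jmath}>\epsilon$, which is impossible when $b$ is optimal. Otherwise $\theta_{\hat a}=0\ge\ell_{\hat\jmath}-\epsilon$. In both cases $\theta_{\hat a}\ge\ell_j-\epsilon$ for all $j\ge1$.

*(iii).* By (T1), with probability at least $1-\delta/2$, $\hat s_{ij}\le s_{ij}+2\sqrt{2\Lambda_{ij}/(n-1)}$ for all $i<j$. On this event,
$$\hat e_{ij}\le s_{ij}\sqrt{2\Lambda_{ij}/n}+\frac{26\Lambda_{ij}}{3(n-1)}.$$
Step 3 of the algorithm can be rewritten as
$$\bar D_{c_j}-\ell_j=\min_{i<j}\{\lambda_{ij}(\bar D_{c_i}-\ell_i)+\hat e_{ij}\},$$
so induction gives $\bar D_{c_j}-\ell_j\le\rho_j$.

Let $c^\circ$ maximize $\theta_c-B(c)$ over $\mathcal C$. This candidate is not random. By Bernstein's inequality, with probability at least $1-\delta$,
$$\theta_{c^\circ}-\bar D_{c^\circ}\le\sigma_{c^\circ}\sqrt{2L/n}+2L/(3n).$$
On the intersection of the three events, for every $c\in\mathcal C$,
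$$\theta_{\hat a}\ge\theta_{c^\circ}-B(c^\circ)-\epsilon\ge\theta_c-B(c)-\epsilon.$$

*(iv).* In (3), use the link from $0$ to the first position $j$ of $c$. Then $s_{0j}=\sigma_c$ and $\Lambda_{0j}\le\Lambda+\ln2\le2\Lambda$, while $L\le\Lambda-\ln2$. Concavity gives $\sqrt{\Lambda_{0j}}+\sqrt L\le2\sqrt\Lambda$. The remaining terms total at most $(52/3+2/3)\Lambda/(n-1)=18\Lambda/(n-1)$. □

### A.4 LEMMA 1

Put $u_c=v_c/(\sqrt n\,r(c))$ and apply (T4) to $\{u_c:c\in\mathcal C\}$. With $d_k(c)=\operatorname{diam}A_k(u_c)$, (5) gives

$$\sum_k2^{k/2}d_k(c)\le C\quad\text{for all }c\in\mathcal C.\tag{9}$$

For each cell, choose as its representative a candidate with the *largest* $r$ among those whose vector lies in the cell. Let $\pi_k(c)$ represent $A_k(u_c)$. The cells are nested, so

$$r(\pi_k(c))\ge r(\pi_{k+1}(c))\ge r(c).\tag{10}$$

*The plan.* Let $k_0$ be the least integer with $2^{k_0}\ge L$. Let $k(c)$ be the least $k\ge k_0$ with $N(c)\le2^{2^k}$. Then
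$$2^{k(c)}\le\max\{2L,\,2\log_2N(c)\}\le3H_c.$$
Form the list in blocks $k=k_0,\dots,\max_ck(c)$. Block $k$ contains the representatives of $\mathcal A_k$, followed by the candidates with $k(c)=k$. Set $\lambda_{0j}=0$, and $\lambda_{ij}=\min\{1,r(c_j)/r(c_i)\}$ for $i\ge1$.

A position $j$ in block $k$ satisfies $j\le\sum_{l\le k}2\cdot2^{2^l}\le4\cdot2^{2^k}$. At either risk level,

$$\Lambda_{ij}\le\ln(24j^3/\delta)\le C2^k.\tag{11}$$

*(ii).* Use the direct link from $b$ to the position of $c$ in block $k(c)$. Then (11) and $L\le H_c$ give the claim.

*(i).* Fix $c$. Write $x_k=\pi_k(c)$ for $k_0\le k\le k(c)$, and $x_{k(c)+1}=c$. The path $b,x_{k_0},\dots,x_{k(c)+1}$ visits increasing positions of the list. By (10), the link from $x_k$ to $x_{k+1}$ has fraction $\lambda=r(x_{k+1})/r(x_k)$.

Unroll (3) along this path. The fractions telescope, so the cost of the link into $x$ is multiplied by $r(c)/r(x)\le1$.

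Both $u_{x_k}$ and $u_{x_{k+1}}$ lie in $A_k(u_c)$. Hence
$$s_\Sigma(x_{k+1},x_k,\lambda)=\sqrt n\,r(x_{k+1})\,\|u_{x_{k+1}}-u_{x_k}\|\le\sqrt n\,r(x_{k+1})\,d_k(c).$$
By (11) and the hypothesis on $s_P$, the weighted cost of this link is at most
$$C\big(A\,r(c)\,2^{k/2}d_k(c)+\eta\,2^{k/2}/\sqrt n+2^k/n\big).$$
Sum over $k_0\le k\le k(c)$, using (9) for the first term and geometric sums for the others. The total is at most $C(A\,r(c)+\eta\sqrt{H_c/n}+H_c/n)$.

It remains to bound the weighted first link and the last two terms of $B(c)$. By (5), every $x\in\mathcal C$ has $\sigma_x\le CA\sqrt n\,r(x)/\sqrt L+\eta$. Since $2^{k_0}\le2L$, these terms total at most $C(A\,r(c)+\eta\sqrt{L/n}+L/n)$. □

### A.5 THEOREM 2

If (a) holds, Propositions 1 and 2 give (b) for $12100\,r$. Clearly (c) implies (a).

Assume (b), and let $N$ rank the candidates by increasing $r$. Then $N(c)e^{-nr(c)}\le\delta$, so $H_c\le nr(c)$. Take the plan of Lemma 1.

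Under a condition dominated by $\Sigma$, Lemma 1(i) with $A=1$ and $\eta=0$ gives $B(c)\le Cr(c)$ for all $c$. Under any condition with $\sigma_c=0$, Lemma 1(ii) gives $B(c)\le Cr(c)$. Theorem 1(iii) at risk $\delta/3$ now yields (R) and (Z) for $Cr$, including the case $c=b$. This is (c).

If only (R) is assumed, the profile $12100\,r+\Lambda/n$ satisfies (b), by Proposition 1 and $Ke^{-\Lambda}\le\delta$. □

### A.6 THEOREM 3

The plan depends only on the pilot, so Theorem 1 applies conditionally on it. The plan can be chosen measurably, because only finitely many partition sequences are relevant in Lemma 1.

Fix $c,c'\in\mathcal C_0$. Let $s(\lambda)$ and $\hat s(\lambda)$ be the true and pilot standard deviations of $D_c-\lambda D_{c'}$. Let $\sigma$ and $\hat\sigma$ be those of $D_{c'}$. Let $\lambda_0$ minimize $s$ on $[0,1]$, and put $s_0=s(\lambda_0)$.

Define a net consisting of the points $\lambda_0+is_0/(4\sigma)$ that lie in $[0,1]$, for integers $|i|\le12$. If $\sigma=0$, take only $\lambda_0$. Every $\lambda\in[0,1]$ with $|\lambda-\lambda_0|\sigma\le3s_0$ then has a net point $\lambda'$ with $|\lambda-\lambda'|\sigma\le s_0/4$.

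Apply (T1) in both directions to all net points of all pairs. The pair $(c',b)$ covers $\hat\sigma$. With probability at least $1-\delta$, all these standard deviations are estimated within
$$\eta'=2\sqrt{\frac{2\ln(50(K+1)^2/\delta)}{n-1}}\le6\sqrt{\Lambda/n}=\eta/4.$$
Here we used $50(K+1)^2/\delta\le(2K/\delta)^3$ and $n\ge3$.

Work on this event, and put $t=|\lambda-\lambda_0|\sigma$. True and sample standard deviations are both seminorms, which gives two cases.

- If $t\le3s_0$, then $|\hat s(\lambda)-s(\lambda)|\le\eta'+|\lambda-\lambda'|(\sigma+\hat\sigma)\le s_0/2+2\eta'\le s(\lambda)/2+2\eta'$.
- If $t>3s_0$, then $s(\lambda)\in[2t/3,\,4t/3]$ and $\hat s(\lambda)\in[2t/3-2\eta',\,4t/3+2\eta']$.

In both cases $s\le2\hat s+4\eta'$ and $\hat s\le2s+2\eta'$. Since $s_{\tilde\Sigma}=\hat s/\sqrt2$, the first two inequalities of (4) follow.

Sample variances of variables in $[-1,1]$ are at most $2$, so $\tilde\Sigma$ has diagonal at most one. Lemma 1(i), with $A=3$ and any bijection $N$, gives the third inequality because $H_c\le\Lambda$. □

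### A.7 COROLLARIES

Since $X_b=0$, symmetry gives $\mathbb E\max_{\|v_c\|\le t}|X_c|\le2w_\Sigma(t)$.

*Corollary 1.* The lower bound follows from Proposition 1 with (5), and from Proposition 2 with $N=K$. For the upper bound, Gaussian concentration shows that the constant
$$\frac{2w_\Sigma(1)+\sqrt{2L}\,\max_c\|v_c\|}{\sqrt n}+\frac\Lambda n$$
satisfies Theorem 2(b). □

*Corollary 2.* Given $\Sigma$, let $t_c$ be the smallest number $2^{-l}$, with $l\ge0$ an integer, that is at least $\max\{\|v_c\|,1/n\}$. Define
$$r_\Sigma(c)=2\big(w_\Sigma(t_c)+\varphi(t_c)\big)/\sqrt n.$$
For $t=2^{-l}$ we have $l+2\le2\ln(3/t)$ and $L\ge\ln4$. Hence
$$t\sqrt{2\ln\big((l+1)(l+2)/\delta\big)}\le2\varphi(t).$$
Apply Gaussian concentration to the ball of radius $2^{-l}$ at risk $\delta/((l+1)(l+2))$. These risks sum to $\delta$, so $r_\Sigma$ is an envelope.

Use this family in Theorem 3 and work on the event (4). If $\sigma_c\le\eta$, Theorem 1(iv) gives $B(c)\le C\Lambda/n$.

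Otherwise the value $t_c$ computed from $\tilde\Sigma$ is at most $6\sigma_c$. The function $\varphi$ increases and $\varphi(t)/t$ decreases, so $\varphi(t_c)\le6\varphi(\sigma_c)$. By (4), every candidate in the $\tilde\Sigma$-ball of radius $t_c$ has true standard deviation at most $3t_c+\eta\le20\sigma_c$.

Also $s_{\tilde\Sigma}^2\le8s_P^2+2\eta^2$. Compare with $\sqrt8X_x+\eta g'_x$, where $X$ has covariance $\Sigma_P$ and the $g'_x$, $x\in\mathcal C_0$, are independent standard normals, independent of $X$. Sudakov–Fernique gives
$$w_{\tilde\Sigma}(t_c)\le\sqrt8\,w_P(20\sigma_c)+\eta\sqrt{2\ln(K+1)}.$$
The last term is at most $C\Lambda/\sqrt n$. Substitute into (4) and apply Theorem 1(iii). □

*Corollary 3.* The gates of one route pair and one direction are nested. Split them according to whether they fire with probability at most $1/2$. Two gates in the same part then differ on an event of probability at most $1/2$. Treat each fixed action as a separate part, so there are at most $2F$ parts.

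Fix $t$ and a part. Let $h_1\le\dots\le h_k$ be its gates whose paired improvements have standard deviation at most $t$. Put $\Delta=U_a-U_s$ and $\tau_i=\mathbb E[(h_i-h_1)\Delta^2]$.

A variable $V$ that vanishes outside an event of probability at most $1/2$ satisfies $\mathbb EV^2\le2\operatorname{Var}V$, by Cauchy–Schwarz. Thus $\tau_i\le2(2t)^2=8t^2$. Moreover,
$$\operatorname{Var}\big((h_i-h_j)\Delta\big)\le|\tau_i-\tau_j|.$$
Sudakov–Fernique comparison with Brownian motion on $[0,8t^2]$ bounds the expected Gaussian maximum over these gates by $4t/\sqrt\pi\le3t$.

Gaussian concentration and the maximal inequality, applied over the parts and $b$, give
$$w_P(t)\le3t+t\sqrt{2\ln(2F+1)}.$$
Insert this into Corollary 2. □

### A.8 PROPOSITION 3

Let $U_b=1/2$. Give the adapted action of pair $j$ the utility $(1+y_j)/2$, where the $y_j\in\{-1,1\}$ are independent given $z$.

If every $y_j$ has conditional mean $-\gamma<0$, every deployment is harmful, so the selector deploys with probability at most $\delta$. Letting $\gamma\downarrow0$, the same holds under the condition $P_0$ in which all conditional means are zero.

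Let $I_l=[2^{-l-1},2^{-l})$ and $\gamma_l=\sqrt{2^{l+1}H/n}\le1$. Let $P_{j,l}$ have density $1+\gamma_ly_j\mathbb 1[z\in I_l]$ relative to $P_0$. Under $P_{j,l}$, the candidate $c=(j,l)$ has
$$\theta_c=\gamma_l2^{-l-2},\qquad\sigma_c^2=2^{-l-2}-\theta_c^2\in[2^{-l-3},2^{-l-2}].$$
Therefore $\sigma_c^2\ge2^{-m-3}$ and $\theta_c\ge\sigma_c\sqrt{H/(2n)}$.

The $mJ$ density perturbations are centered and orthogonal in $L_2(P_0)$, and each has squared norm $H/n$. So the likelihood ratio of the uniform mixture of the $P_{j,l}^n$ has second moment at most
$$1+\frac{(1+H/n)^n}{mJ}\le1+\frac1{2\delta}.$$
By Cauchy–Schwarz, the average probability of deploying is at most $\sqrt{\delta+1/2}<4/5$. Under some $P_{j,l}$, the selector therefore keeps $b$ with probability at least $1/5$. □
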